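# HÖLDER CONTINUITY AND THE CENTRAL LIMIT THEOREM: AN EXACT INTEGRAL TEST FOR MAJORIZING MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary Young function $\Phi$ we find all the moduli of continuity of the form $\int_0^\delta F(m(B(x,r)))\,dr$, with $F$ nonincreasing, that are valid on every compact metric space, for every $F$-majorizing measure $m$ and every random field with $\Phi$-bounded increments. The answer is an integral test. It involves the geometric mean of $\Phi$, which in general cannot be replaced by $\Phi$ itself.

When $\Phi(t)/t^2$ is nondecreasing, we obtain the corresponding necessary and sufficient condition for the Central Limit Theorem in Hölder spaces. For every $\Phi$ we also determine which powers of the measure of a ball may stand in the modulus of continuity.

The proofs rest on a tail inequality for the Lipschitz constant of a random function on $n$ points. The inequality is linear in $n$, and graphs of large girth show that the geometric mean in it is unavoidable.

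## 1. Notations. Hölder spaces. Statement of problem. History.

Throughout, $(X,d)$ is a compact metric space, $B(x,r)$ is a closed ball, and $|A|$ is the cardinality of a set $A$. For a real function $f$ and a function $\rho$ that is positive off the diagonal of $X\times X$, put
$$
[f]_\rho=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\rho(x,y)}.
$$
The Lipschitz constant of $f$ on $Y\subset X$ with respect to $d$ is denoted by $\operatorname{Lip}(f,Y)$. We write $\tau\ll\rho$ if $\tau(x,y)/\rho(x,y)\to0$ uniformly as $d(x,y)\to0$.

Let $\rho$ be a continuous metric on $X$. The Hölder space $H^o(\rho)$ is the set of functions with $|f(x)-f(y)|\ll\rho(x,y)$. It is a separable Banach space under the norm $\sup|f|+[f]_\rho$.

A *Young function* is a convex, strictly increasing function $\Phi:[0,\infty)\to[0,\infty)$, normalized by $\Phi(0)=0$ and $\Phi(1)=1$. We study real random fields (r.f.) $\xi$ with $\Phi$-bounded increments:
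$$
\mathbf E\,\Phi\left(\frac{|\xi(x)-\xi(y)|}{d(x,y)}\right)\le1,\qquad x\ne y. \tag{1.1}
$$
For independent copies $\xi_i$ of $\xi$, set $S_n=n^{-1/2}\sum_{i\le n}\xi_i$.

**Definition 1.1.** A centered r.f. with finite variances satisfies the Central Limit Theorem (CLT) in $H^o(\rho)$ if it has a modification with paths in $H^o(\rho)$ and the laws of $S_n$ converge weakly in this space to a Gaussian law.

A *gauge* is a nonincreasing function $F:(0,1]\to[1,\infty)$, extended by $F(0)=\infty$. For a Borel probability measure $m$ on $X$ define
$$
I(x,\delta)=\int_0^\delta F(m(B(x,r)))\,dr,\qquad
\tau(x,y)=\max\{I(x,d(x,y)),\,I(y,d(x,y))\}. \tag{1.2}
$$
We call $m$ *$F$-majorizing* if $\sup_xI(x,\delta)\to0$ as $\delta\to0$.

**Definition 1.2.** The gauge $F$ is *admissible* for $\Phi$ if, for every $(X,d)$ and every $F$-majorizing $m$, each r.f. satisfying (1.1) has a modification with $[\xi]_\tau<\infty$ a.s.

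It is *CLT-admissible* if, for all such $(X,d,m)$, each centered r.f. with finite variances satisfying (1.1) obeys the CLT in $H^o(\rho)$ for every continuous metric $\rho$ with $\tau\ll\rho$.

The usual gauges are
$$
F(v)=\Phi^{-1}(v^{-\kappa}), \tag{1.3}
$$
where $\kappa>0$ is called the *degree*. Ostrovsky and Sirota [13] deduce a Hölder CLT from the Arnold–Imkeller inequality, which has degree 2. They pass to degree 1 for exponentially growing $\Phi$, and they remark that the sharp degree for general metric spaces is not known. It is natural to ask for more than an exponent.

**Our purpose is to describe all the admissible gauges for every Young function, and all the CLT-admissible gauges when $\Phi(t)/t^2$ is nondecreasing.**

Introduce the geometric mean
$$
G(t)=\exp\left(\frac1t\int_0^t\log(1+\Phi(s))\,ds\right). \tag{1.4}
$$
Theorem 4.1 says that $F$ is admissible if and only if
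$$
\int_0^1\frac{dv}{v^2\,G(MF(v))}<\infty\quad\text{for some }M\ge1. \tag{1.5}
$$
Theorem 5.1 gives the criterion for the CLT, and Theorem 6.1 lists the admissible degrees. These criteria concern all compact spaces at once, and a particular space may allow a better modulus. They are statements about fields satisfying (1.1), not about the deterministic inequality of [2] with its prescribed double integral.

The Arnold–Imkeller inequality [2] extends the lemma of Garsia, Rodemich and Rumsey [10] to metric spaces. For boundedness of paths, degree 1 suffices for every Young function; see Talagrand [15] and Bednorz [4].

For Hölder continuity, Kwapień and Rosiński [12] obtained degree 1 under the condition
$$
\Phi(t)^2\le\Phi(Mt)\quad\text{for some }M\text{ and all large }t. \tag{$\Delta^2$}
$$

The result closest to ours is due to Bednorz [5, Theorem 1 and Corollary 1]. The gauge $\varphi^{-1}(1/v)$, where $\varphi$ is a second Young function, is admissible if for some $R>1$ and $q\in\mathbb N$
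$$
\frac{\varphi(R^k)}{\varphi(R^{k+1})}\ \text{ is nonincreasing in }k,\qquad
\sum_k\frac{\varphi(R^k)}{\Phi(R^{k+q})}<\infty. \tag{1.6}
$$
The converse theorem in [5] is of a different kind. Under a summability assumption, it shows that any metric in which all the fields are Hölder continuous dominates a multiple of some metric of the form (1.2). Our test is necessary and sufficient and requires no regularity. Example 6.1 shows that the series in (1.6) alone is not enough.

In entropy terms, Talagrand [16, Theorem B.2.4] and Krätschmer and Urusov [11, Lemma 1.1] avoid the square of the covering number at the cost of a logarithmic factor. Cox and van Winden [7] treat spaces of finite doubling dimension. Theorem 3.1 below has neither a logarithmic factor nor a geometric assumption.

Two of our tools come from the theory of graph spanners: growing and deleting balls [3], [14], and using graphs of large girth [8] for lower bounds [14], [1].

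## 2. The geometric mean. Majorizing measures.

We use the notations
$$
\lambda=\log(1+\Phi),\qquad \Lambda(t)=\log G(t)=\frac1t\int_0^t\lambda(s)\,ds,\qquad J(u)=\int_0^u\lambda^{-1}(w)\,dw .
$$
All three functions are increasing.

**Lemma 2.1.**

(a) $G(t)\le1+\Phi(t)$, and $G(Mt)\ge(1+\Phi(t))^{1-1/M}$ for $M\ge1$.

(b) Let $L>0$ and $u=\Lambda(L)$. Then
$$
J(u)=\int_0^L(\lambda(s)-u)_+\,ds,\qquad \Lambda(2L)-\Lambda(L)\ge\frac{J(u)}{2L}.
$$
If $L\ge4$, then $J(u)\ge L/12$.

(c) If $\Phi(t)/t^2$ is nondecreasing, then $G(at)\ge a^2G(t)/(2e^2)$ for $a,t\ge1$.

**Proof.** Part (a) follows from the monotonicity of $\lambda$.

In (b), Fubini's theorem gives $J(u)=\int_0^L(u-\lambda)_+$, while $\int_0^L(\lambda-u)=0$. This proves the identity, and hence $J(u)\le L(\lambda(L)-u)$. The second assertion now follows from $\Lambda(2L)\ge(u+\lambda(L))/2$. If $L\ge4$, then $\Phi(3L/4)\ge3\Phi(L/4)\ge3$, so
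$$
2J(u)=\int_0^L|\lambda-u|\ge\frac L4\big(\lambda(3L/4)-\lambda(L/4)\big)\ge\frac L4\log2\ge \frac L6 .
$$

In (c) we have $\Phi(as)\ge a^2\Phi(s)$ and $1+\Phi(z)\ge z^2$. Use the first inequality for $s\ge1$ and the second for $s<1$ to obtain
$$
\lambda(as)\ge\lambda(s)+\log(a^2/2)+2\log\min(s,1).
$$
Averaging over $s\in[0,t]$ gives the claim. $\square$

From now on $F_j=F(2^{-j})$. The next lemma is a form of the standard passage from measures to nets; compare [6, Section 3].

**Lemma 2.2.** Let $F$ be unbounded on $(0,1]$, let $m$ be $F$-majorizing, and let $X_0\subset X$ be finite. There are sets $T_0\subset T_1\subset\dots\subset X_0$ with $|T_j|\le2^{j+2}$ and the following property. If $\operatorname{Lip}(f,T_j)\le MF_j$ for all $j$, then
$$
|f(x)-f(y)|\le42M\tau(x,y),\qquad x,y\in X_0 .
$$

**Proof.** Put $r_j(x)=\min\{r\ge0:m(B(x,r))\ge2^{-j}\}$. Balls of positive radius have positive measure, so $r_j(x)\downarrow0$.

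Scan $X_0$ in order of increasing $r_j$, and keep $x$ if $B(x,r_j(x))$ misses the corresponding balls of the points already kept. At most $2^j$ points are kept, and every $x\in X_0$ is within $2r_j(x)$ of one of them. Let $T_j$ consist of the points kept for the indices $0,\dots,j+1$.

For $l\ge0$ let $j_l$ be the largest $j$ with $F_j\le2^lF_0$. Put $R_l(x)=r_{j_l+1}(x)$, and choose $p_l(x)\in T_{j_l}$ within $2R_l(x)$ of $x$. Then $p_l(x)=x$ for large $l$, and
$$
r<R_l(x)\ \Longrightarrow\ F(m(B(x,r)))>2^lF_0. \tag{2.1}
$$

Let $\delta=d(x,y)>0$, and let $q\ge0$ be the least index with $R_q(x),R_q(y)\le\delta$. Then $\tau(x,y)\ge2^{q-1}F_0\delta$; this follows from (2.1) if $q\ge1$ and is trivial if $q=0$. Hence
$$
|f(p_q(x))-f(p_q(y))|\le5\delta M2^qF_0\le10M\tau(x,y).
$$
By (2.1) again,
$$
|f(x)-f(p_q(x))|\le8M\sum_{l\ge q}2^lF_0R_l(x)
=8M\int_0^\delta\sum_{l\ge q}2^lF_0\,1_{\{r<R_l(x)\}}\,dr\le16MI(x,\delta).
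$$
The same bound holds for $y$, and we add the three estimates. $\square$

**Remark 2.1.** Let $\xi$ be continuous in probability. Suppose that on every finite set the probability of $\max|\xi(x)-\xi(y)|/\tau(x,y)>K$ is at most $\varepsilon(K)$, where $\varepsilon(K)\to0$ as $K\to\infty$. Then $\xi$ has a continuous modification with $\mathbf P([\xi]_\tau>K)\le\varepsilon(K)$.

Indeed, the bound passes to a countable dense set, on which $\xi$ is therefore a.s. uniformly continuous. It then passes to the continuous extension, because $\tau$ is upper semicontinuous. The last fact follows from $I(x',\delta)\le I(x',h)+I(x,\delta)$ for $d(x,x')\le h$.

## 3. Lipschitz constant of a random field on a finite set.

Write $\nabla(x,y)=|\xi(x)-\xi(y)|/d(x,y)$ and $\nabla(x,x)=0$. Condition (1.1) implies
$$
\mathbf P(\nabla(x,y)>s)\le2e^{-\lambda(s)},\qquad s>0. \tag{3.1}
$$

**Theorem 3.1.** There is an absolute constant $C_0$ such that every r.f. satisfying (3.1) on an $n$-point metric space $Y$ obeys
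$$
\mathbf P(\operatorname{Lip}(\xi,Y)>C_0t)\le\frac{168\,n}{G(t)},\qquad t>0. \tag{3.2}
$$

We first treat a single scale.

**Lemma 3.1.** Under the same assumptions, with $A=e^{20}$ and any $\delta,t>0$,
$$
\mathbf P\Big(\max_{d(x,y)\le\delta}|\xi(x)-\xi(y)|>172At\delta\Big)\le\frac{21\,n}{G(t)}.
$$

**Proof.** Dividing $d$ and $\xi$ by $\delta$, we take $\delta=1$.

We shall grow balls whose radii roughly double at each step. The required cardinalities then satisfy the quadratic recursion (3.4), and solving it produces the geometric mean. The ratios of consecutive radii must tend to 2 with summable errors, which is the purpose of (3.6).

*Step 1. Parameters.* Put $s_0=t$, $s_j=2^{1-j}t$ for $j\ge1$, and
$$
\lambda_j=\lambda(s_j),\qquad u=\sum_{j\ge1}2^{-j}\lambda_j,\qquad \beta=1+\frac{\lambda_0-u}2 .
$$
Then $\Lambda(t)\le u\le\lambda_0$ and
$$
\sum_{j\ge1}2^{-j}(\lambda_0-\lambda_j)=2(\beta-1). \tag{3.3}
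$$
Define
$$
V_0=1,\qquad V_{i+1}=V_i^2\,e^{\lambda_i-u+1}. \tag{3.4}
$$
Thus $2^{-i}\log V_i=\sum_{j=0}^{i-1}2^{-j-1}(\lambda_j-u+1)$. The complete series has sum $\beta$, and $\lambda_j$ is nonincreasing. Therefore
$$
\log V_i\ge(2^i-1)\beta. \tag{3.5}
$$

Let $k(j)$ be the least integer $k\ge0$ with $(2^k-1)\beta\ge u-\lambda_j+j$. Clearly $k(0)=0$. For $j\ge1$, (3.3) gives $\lambda_0-\lambda_j\le2^j(\beta-1)$, so that $u-\lambda_j\le(2^j-2)(\beta-1)$. Since $j\le2^j-1$, it follows that $k(j)\le j$.

By minimality, $2^{k(j)}\le2\big(1+j+(\lambda_0-\lambda_j)/\beta\big)$. Together with (3.3), this gives
$$
\sum_{j\ge1}2^{k(j)-j}\le10. \tag{3.6}
$$

Define radii recursively by
$$
a_0=0,\qquad b_j=a_{k(j)},\qquad a_{i+1}=2a_i+1+2\sum_{j=1}^ib_j. \tag{3.7}
$$
The numbers $\alpha_i=2^{-i}(a_i+1)$ are nondecreasing, $\alpha_0=1$, and
$$
\alpha_{i+1}=\alpha_i+2^{-i}\sum_{j=1}^ib_j\le\alpha_i\Big(1+\sum_{j=1}^i2^{k(j)-i}\Big).
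$$
By (3.6), $\sum_i\sum_{j=1}^i2^{k(j)-i}\le20$. Hence $\alpha_i\le A$, and
$$
a_i\le A2^i,\qquad \sum_{j\ge1}2^{-j}b_j\le10A. \tag{3.8}
$$

*Step 2. Deleting balls.* Start with $W_1=Y$. If $W_l\ne\emptyset$, let $i=i_l$ be the largest integer such that
$$
|W_l\cap B(z,a_j)|\ge V_j\quad\text{for all }z\in W_l\text{ and }0\le j\le i. \tag{3.9}
$$
It exists because $V_0=1$ and $V_j\to\infty$. Choose $c_l\in W_l$ with
$$
|W_l\cap B(c_l,a_{i+1})|<V_{i+1}, \tag{3.10}
$$
and put $W_{l+1}=W_l\setminus B(c_l,a_i)$. The procedure exhausts $Y$, and by (3.9)
$$
\sum_lV_{i_l}\le n. \tag{3.11}
$$
Order $Y$ linearly so that points deleted later come first. Every $W_l$ is then an initial segment.

*Step 3. Nets compatible with the order.* Put $T_0=Y$. For $j\ge1$ let
$$
P_j=\{z:|B(z,b_j)|\ge V_{k(j)}\}.
$$
Scan $P_j$ in our order, keeping a point if its distance from all the points already kept exceeds $2b_j$. Call the resulting set $T_j$. The balls of radius $b_j$ around its points are disjoint. By (3.5) and the definition of $k(j)$,
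$$
|T_j|\le n/V_{k(j)}\le ne^{\lambda_j-u-j},\qquad j\ge0. \tag{3.12}
$$

Each $z\in P_j$ has a point $\pi_j(z)\in T_j$ within distance $2b_j$ which equals or precedes $z$. Since $k(j)\le j$, (3.9) shows that
$$
W_l\subset P_j,\qquad \pi_j(W_l)\subset W_l,\qquad 1\le j\le i_l. \tag{3.13}
$$

Whenever $|B(z,a_j)|\ge V_j$, let $Q_j(z)$ be the set of the first $\lceil V_j\rceil$ points of $B(z,a_j)$. If $z\in W_l$ and $j\le i_l$, then $Q_j(z)$ is defined and is contained in $W_l$, again by (3.9).

*Step 4. Exceptional events.* Everything constructed so far is nonrandom. Consider the following events.

1. For some $j\ge0$ and $z\in T_j\cap P_{j+1}$, we have $\nabla(z,\pi_{j+1}(z))>s_j$.
2. For some $j\ge0$ and $z\in T_j$ with $Q_j(z)$ defined, at least half of the points $p\in Q_j(z)$ satisfy $\nabla(z,p)>s_j$.
3. For some $l$, with $i=i_l$, at least $V_i/2$ points $p\in W_l\cap B(c_l,a_{i+1})$ satisfy $\nabla(c_l,p)>s_i$.

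By (3.1), Markov's inequality and (3.12), the first two events have total probability at most
$$
6\sum_j|T_j|e^{-\lambda_j}\le10ne^{-u}.
$$
By (3.10), (3.4) and (3.11), the third has probability at most
$$
\sum_l4e^{-\lambda_{i_l}}\frac{V_{i_l+1}}{V_{i_l}}=4e^{1-u}\sum_lV_{i_l}\le11ne^{-u}.
$$
The sum of these bounds is at most $21n/G(t)$.

*Step 5. Chaining.* Suppose that none of the three events occurs, and let $d(x,y)\le1$. Let $l$ be the first step at which $x$ or $y$ is deleted, and write $i=i_l$, $c=c_l$. Both points belong to $W_l\cap B(c,a_i+1)$.

Put $z_0=x$ and $z_j=\pi_j(z_{j-1})$ for $1\le j\le i$. By (3.13), $z_j\in T_j\cap W_l$. By (3.8),
$$
|\xi(x)-\xi(z_i)|\le\sum_{j=1}^i2b_js_{j-1}\le80At.
$$
Moreover, $d(x,z_i)\le2\sum_{j=1}^ib_j$, so (3.7) yields
$$
Q_i(z_i)\subset W_l\cap B(c,a_{i+1}).
$$
The second and third events do not occur, so some $p\in Q_i(z_i)$ satisfies both $\nabla(z_i,p)\le s_i$ and $\nabla(c,p)\le s_i$. Consequently,
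$$
|\xi(z_i)-\xi(c)|\le s_i(a_i+a_{i+1})\le6At.
$$
Thus $|\xi(x)-\xi(c)|\le86At$, and the same holds for $y$. $\square$

**Proof of Theorem 3.1.** Put $Y_j=Y$ for all sufficiently negative integers $j$. From there on, let $Y_j$ be a maximal subset of $Y_{j-1}$ with mutual distances greater than $2^j$. Each $x\in Y$ has a chain of points $x_j\in Y_j$, equal to $x$ for very negative $j$, with $d(x_{j-1},x_j)\le2^j$. In particular $d(x,x_j)\le2^{j+1}$.

Let $Z_j$ be the set of points of $Y_j$ that have another point of $Y_j$ within distance $2^{j+3}$. For a point of $Z_j\cap Y_{j+4}$, such a neighbour lies outside $Y_{j+4}$, and distinct points of $Z_j\cap Y_{j+4}$ have distinct neighbours. Hence
$$
|Z_j|\le2|Y_j\setminus Y_{j+4}|,\qquad \sum_j|Z_j|\le8n.
$$

Apply Lemma 3.1 to each nonempty $Z_j$ with $\delta=2^{j+3}$, and put $K=172At$. Outside an event of probability at most $168n/G(t)$, we have for all $j$
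$$
z,z'\in Y_j,\quad d(z,z')\le2^{j+3}\ \Longrightarrow\ |\xi(z)-\xi(z')|\le K2^{j+3}.
$$
If $2^j<d(x,y)\le2^{j+1}$, then $d(x_j,y_j)\le2^{j+3}$, and therefore
$$
|\xi(x)-\xi(y)|\le K2^{j+3}+2\sum_{l\le j}K2^{l+2}\le24K\,d(x,y).
$$
This proves (3.2) with $C_0=24\cdot172A$. $\square$

We turn to the lower bound. The parameter $u'$ in it will be needed in Section 4.

**Theorem 3.2.** Let $L>0$, $u=\Lambda(L)$, and let $0\le u'<u$ satisfy $J(u')\le J(u)/2$. Let $n\ge e^{(u-u')/2}$ be an integer. There exist an $n$-point metric space $Y$, with nonzero distances at least 1, and a random function $f:Y\to[0,L]$ such that:

(a) each realization satisfies $|f(x)-f(y)|=L/34$ for some pair with $d(x,y)=1$;

(b) $\mathbf E\,\Phi(|f(x)-f(y)|/d(x,y))\le9e^u/n$ for all $x\ne y$.

**Proof.** Put $\ell=\lambda(L/17)-u$. If $\ell\le1$, take all nonzero distances equal to 1. Let $f$ equal $L/34$ at a uniformly chosen point and 0 elsewhere. The expectation in (b) is at most $2e^{u+1}/n$.

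Now let $\ell>1$. Then $\lambda^{-1}(u)<L/17$, and Lemma 2.1(b) gives
$$
(u-u')\frac L{17}\ge\int_{u'}^u\lambda^{-1}(w)\,dw\ge\frac{J(u)}2\ge\frac{8L\ell}{17}. \tag{3.14}
$$
Define
$$
D=\lceil e^\ell\rceil,\qquad g=\Big\lfloor\frac{u-u'}{8\ell}\Big\rfloor\ge1,\qquad \sigma=\frac{u-u'}g\in[8\ell,16\ell].
$$
We have $3\le D\le e^{2\ell}$, $D^g\le\sqrt n$ and $n\ge e^4$.

By (3.14), $\sum_{i=0}^{g-1}\lambda^{-1}(u-i\sigma)\ge\sigma^{-1}\cdot8L\ell/17\ge L/34$. Choose numbers $0\le\gamma_i\le\lambda^{-1}(u-i\sigma)$, $0\le i<g$, with sum $L/34$. Then
$$
\Phi(\gamma_i)\le e^uD^{-4i},\qquad \Phi(L/34)\le De^u. \tag{3.15}
$$

Let $\Gamma$ be an edge-maximal simple graph on $n$ vertices with degrees at most $D$ and no cycle of length at most $g+1$. Any two vertices of degree less than $D$ are within distance $g$, since otherwise they could be joined. So there are at most $2D^g\le n/2$ such vertices, and $\Gamma$ has at least $nD/2$ oriented edges.

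Choose an oriented edge $(a,b)$ uniformly at random. Let $h(x)$ be the distance from $a$ to $x$ after the edge $\{a,b\}$ is removed, and put
$$
f(x)=\sum_{h(x)\le i<g}\gamma_i .
$$
Since $h(b)>g$, we have $f(a)-f(b)=L/34$.

Fix an edge $\{x,y\}$. Two choices of $(a,b)$ coincide with it. For any other choice, $|f(x)-f(y)|$ is either 0 or $\gamma_i$, where $i=\min(h(x),h(y))$. In the latter case $a$ is the end of a walk of length $i$ from $x$ or $y$, which leaves at most $2D^{i+1}$ choices of $(a,b)$. By (3.15),
$$
\mathbf E\,\Phi(|f(x)-f(y)|)\le\frac2{nD}\Big(2De^u+2De^u\sum_{i\ge0}D^{-3i}\Big)\le\frac{9e^u}n.
$$

Within each component of $\Gamma$ use the graph distance. Then (b) follows by convexity along a shortest path. Between different components use a constant distance $\Delta\ge n$, so large that $\Phi(L/\Delta)\le9e^u/n$. $\square$

**Remark 3.1.** Take $u'=0$ and $L=t$, and multiply $f$ by the indicator of an independent event of probability $\min\{1,n/(9G(t))\}$. Whenever $G(t)\le n^2$, this gives a r.f. on $n$ points satisfying (1.1) with
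$$
\mathbf P(\operatorname{Lip}(\xi,Y)\ge t/34)\ge\min\Big\{1,\frac n{9G(t)}\Big\}.
$$
In this range, (3.2) is therefore sharp up to absolute constants for every Young function.

## 4. Main result: the integral test.

Put
$$
\Sigma(M)=\sum_{j\ge0}\frac{2^j}{G(MF_j)}.
$$
By monotonicity, (1.5) holds if and only if $\Sigma(M)<\infty$ for some $M\ge1$. In that case $\Sigma(M)\to0$ as $M\to\infty$, by dominated convergence. Also, the terms of a convergent series tend to zero, and $G\le2\Phi$ on $[1,\infty)$. Hence (1.5) implies
$$
\Phi(MF(v))\ge1/v\quad\text{for all small }v. \tag{4.1}
$$

**Theorem 4.1.** Let $\Phi$ be any Young function. A gauge $F$ is admissible if and only if (1.5) holds. In that case, for every $F$-majorizing measure and every r.f. satisfying (1.1), the continuous modification obeys
$$
\mathbf P([\xi]_\tau>42C_0M)\le672\,\Sigma(M),\qquad M>0. \tag{4.2}
$$
If (1.5) fails, there are a compact space, an $F$-majorizing measure, a continuous metric $\rho$ with $\tau\ll\rho$, and a bounded, continuous, symmetric r.f. satisfying (1.1), such that $[\xi]_\tau=[\xi]_\rho=\infty$ a.s.

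**Proof of sufficiency.** By (4.1), $F$ is unbounded. For a finite set $X_0$ take the sets $T_j$ of Lemma 2.2. Theorem 3.1 gives
$$
\sum_j\mathbf P(\operatorname{Lip}(\xi,T_j)>C_0MF_j)\le672\,\Sigma(M).
$$
Lemma 2.2 and Remark 2.1 now yield (4.2). $\square$

For the converse we need a way to combine finite examples. It will be used again in Section 5.

**The product construction.** Let $(Y_i,d_i)$, $i\ge0$, be finite metric spaces with nonzero distances in $[1,\Delta_i]$, where $\Delta_i\ge1$. Put $N_i=|Y_0|\cdots|Y_i|$. Suppose that numbers $L_i$ are given with
$$
L_i\ge F(1/N_i),\qquad L_i/F(1/N_i)\to\infty. \tag{4.3}
$$
Set $K_i=\sqrt{L_iF(1/N_i)}$, and choose $\varepsilon_i>0$ decreasing so fast that
$$
\sum_{j>i}\varepsilon_j\Delta_jL_j\le\varepsilon_i/4. \tag{4.4}
$$
Let $X=\prod_iY_i$, and let $m$ be the product of the uniform measures. If $x$ and $y$ first differ in coordinate $i$, define
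$$
d(x,y)=\varepsilon_id_i(x_i,y_i),\qquad \rho(x,y)=K_i\,d(x,y).
$$
By (4.4), these equal $\max_j\varepsilon_jd_j(x_j,y_j)$ and $\max_jK_j\varepsilon_jd_j(x_j,y_j)$. So both are metrics generating the product topology.

A ball of radius at least $\varepsilon_{j+1}\Delta_{j+1}$ has measure at least $1/N_j$. Therefore, for all $x$, $\delta$ and $i$,
$$
I(x,\delta)\le\delta F(1/N_i)+\sum_{j>i}\varepsilon_j\Delta_jF(1/N_j)\le\delta F(1/N_i)+\varepsilon_i/4 .
$$
Thus $m$ is $F$-majorizing, and $\tau(x,y)\le2F(1/N_i)d(x,y)$ when $x,y$ first differ in coordinate $i$. In particular $\tau\le2\rho$ and $\tau\ll\rho$.

Finally, let $\zeta_i$ be independent symmetric fields on $X$ with $|\zeta_i|\le L_i$, where $\zeta_i(x)$ depends only on $x_0,\dots,x_i$. Assume that
$$
\mathbf E\,\Phi\Big(\frac{|\zeta_i(x)-\zeta_i(y)|}{d_i(x_i,y_i)}\Big)\le1
\quad\text{when }x,y\text{ first differ in coordinate }i. \tag{4.5}
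$$
The field $\xi=\frac12\sum_i\varepsilon_i\zeta_i$ is bounded, continuous and symmetric. For $x,y$ as in (4.5), (4.4) gives
$$
\xi(x)-\xi(y)=\frac{\varepsilon_i}2\big(\zeta_i(x)-\zeta_i(y)+R\big),\qquad |R|\le\frac12. \tag{4.6}
$$
By convexity and $\Phi(1)=1$, the field $\xi$ satisfies (1.1).

**Proof of necessity.** Suppose that $\Sigma(M)=\infty$ for all $M$. We first find numbers $L_i$ and powers of two $N_i$, $i\ge0$, which satisfy (4.3) and, with $u_i=\Lambda(L_i)$,
$$
J(u_i)\ge2J(u_{i-1}),\qquad \frac{N_i}{N_{i-1}}\ge e^{(u_i-u_{i-1})/2}\quad(i\ge1),\qquad \sum_iN_ie^{-u_i}=\infty. \tag{4.7}
$$

*Step 1.* Choose a nondecreasing sequence $M_j\ge1$ tending to infinity so slowly that $\sum_j2^j/G(2M_jF_j)=\infty$. Consider those $k$ for which the finite set $\{j:2^k\le M_jF_j<2^{k+1}\}$ is nonempty. For each of them put $N(k)=2^j$, where $j$ is the largest element of the set. Then
$$
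\sum_k\frac{N(k)}{G(2^{k+1})}=\infty,\qquad 2^{-k}F(1/N(k))\to0.
$$
Discard finitely many $k$, so that $k\ge2$ and $2^k\ge F(1/N(k))$.

*Step 2.* Put $w_k=N(k)/G(2^k)$ and $J_k=J(\Lambda(2^k))$. By Lemma 2.1(b),
$$
\sum_kw_k\exp(-2^{-k-1}J_k)=\infty,\qquad J_k\ge2^k/12.
$$
Group the indices $k$ according to the integer $q$ with $2^q\le J_k<2^{q+1}$. In such a group $k\le q+4$, and
$$
\sum_{k\le q+4}\exp(-2^{q-k-1})\le6.
$$
Keep from each nonempty group one index with the largest $w_k$. The sum of the remaining $w_k$ diverges. It still diverges over the groups of one parity of $q$, and we keep only these. Now $J_k$ at least doubles from each remaining index to the next.

*Step 3.* Call a remaining index $k$ a *record* if $N(k)G(2^k)^{-1/2}$ is at least as large as at all earlier remaining indices. If $k$ is not a record and $k'$ is the last record before it, then
$$
w_k\le w_{k'}\big(G(2^{k'})/G(2^k)\big)^{1/2}\le w_{k'}e^{-(k-k')/48},
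$$
where the second inequality follows from Lemma 2.1(b). So the sum of $w_k$ over the records diverges. Enumerate the records as $k_0<k_1<\cdots$, and set $L_i=2^{k_i}$, $N_i=N(k_i)$. These numbers satisfy (4.3) and (4.7).

*Step 4.* Let $Y_0$ consist of $N_0$ points at mutual distance 1, and let $\zeta_0=0$. For $i\ge1$ take $Y_i$ and $f_i$ from Theorem 3.2, with $L=L_i$, $u'=u_{i-1}$ and $n=N_i/N_{i-1}$. Define
$$
\zeta_i(x)=\sigma_i\,1_{A_i}\,1_{\{(x_0,\dots,x_{i-1})=Z_i\}}\,f_i(x_i).
$$
Here $\sigma_i$ is a symmetric random sign, $Z_i$ is uniform on $Y_0\times\dots\times Y_{i-1}$, and $A_i$ is an event of probability $\min\{1,N_ie^{-u_i}/9\}$. All the random objects are independent. The expectation in (4.5) is at most
$$
\mathbf P(A_i)\cdot\frac1{N_{i-1}}\cdot\frac{9e^{u_i}N_{i-1}}{N_i}\le1,
$$
so the product construction applies.

By (4.7) and the Borel–Cantelli lemma, infinitely many $A_i$ occur a.s. On $A_i$, Theorem 3.2(a) and (4.6) give
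$$
[\xi]_\rho\ge\frac{L_i/34-1/2}{2K_i},
$$
and the right side tends to infinity. Hence $[\xi]_\rho=\infty$ a.s., and $[\xi]_\tau=\infty$ a.s. because $\tau\le2\rho$. A modification with finite $\tau$-seminorm would be continuous and so indistinguishable from $\xi$. Thus $F$ is not admissible. $\square$

## 5. CLT in Hölder spaces.

**Theorem 5.1.** Suppose that $\Phi(t)/t^2$ is nondecreasing. A gauge $F$ is CLT-admissible if and only if (1.5) holds and, for some $c>0$,
$$
F(e^{-U})\ge c\,\sqrt{U/V}\;\Phi^{-1}(e^V)\qquad\text{for all }1\le V\le U. \tag{5.1}
$$

For $V=1$, condition (5.1) is the Gaussian restriction $F(e^{-U})\ge c'\sqrt U$. The other values of $V$ correspond to deviations produced by about $U/V$ large summands.

We shall apply Theorem 3.1 to the individual summands. For their sum a union bound over all pairs will be enough, thanks to the following truncation estimate of Fuk–Nagaev type [9].

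**Lemma 5.1.** Suppose that $\Phi(t)/t^2$ is nondecreasing. Let $\eta,\eta_1,\dots,\eta_n$ be independent, identically distributed and centered, with $\mathbf E\Phi(|\eta|)\le1$. Let $U\ge1$, and let $L\ge\sqrt{U/V}\,\Phi^{-1}(e^V)$ for all $V\in[1,U]$. Then
$$
\mathbf P\Big(\Big|\sum_{i\le n}\eta_i\Big|>13L\sqrt n,\ \max_{i\le n}|\eta_i|\le L\sqrt n\Big)\le2e^{-3U}.
$$

**Proof.** We have $L^2\ge U$ and $\mathbf E\eta^2\le2$. Put
$$
\eta'=\eta\,1_{\{L/\sqrt n<|\eta|\le L\sqrt n\}},\qquad \theta=\frac U{2L\sqrt n},
$$
and define $\eta_i'$ in the same way. Since $\eta$ is centered,
$$
n|\mathbf E\eta'|\le L\sqrt n+2\sqrt n/L\le3L\sqrt n.
$$

Write a number $z\in(L/\sqrt n,L\sqrt n]$ as $z=L\sqrt n/k$, with real $k\in[1,n)$. If $k>U$, then $e^{\theta z}\le2$. If $k\le U$, put $V=U/k$. Then
$$
\Phi(z)\ge\frac nk\,\Phi(L/\sqrt k)\ge\frac nk\,e^V,\qquad
\frac{z^2e^{\theta z}}{\Phi(z)}\le\frac{L^2}U\,Ve^{-V/2}\le\frac{L^2}U.
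$$
Therefore $\mathbf E\,\eta'^2e^{\theta|\eta'|}\le4+L^2/U\le5L^2/U$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ yields
$$
\log\mathbf E\exp\Big(\pm\theta\sum_i\eta_i'\Big)\le\frac{3U}2+\frac{5U}8\le3U.
$$
Hence $\mathbf P(|\sum_i\eta_i'|>12L\sqrt n)\le2e^{-3U}$. The summands with $|\eta_i|\le L/\sqrt n$ contribute at most $L\sqrt n$ in total. $\square$

**Proof of Theorem 5.1.** *Sufficiency.* Take the sets $T_j$ of Lemma 2.2 for a finite set $X_0$, and let $M\ge\max(C_0,1/c)$. For $j\ge2$ apply Lemma 5.1, with $U=j\log2$ and $L=MF_j$, to the normalized increment of each of the at most $2^{2j+3}$ pairs in $T_j$. Using Theorem 3.1 and Lemma 2.1(c), we obtain
$$
\begin{aligned}
\mathbf P(\operatorname{Lip}(S_n,T_j)>13MF_j)
&\le n\,\mathbf P(\operatorname{Lip}(\xi,T_j)>MF_j\sqrt n)+2^{4-j}\\
&\le\frac{1344e^2\,2^j}{G(MF_j/C_0)}+2^{4-j}.
\end{aligned}
$$
For every $j\ge0$, the same probability is at most $2^{2j+4}/M^2$ by Chebyshev's inequality. So for any $q\ge2$ the sum of these probabilities over $j$ is at most
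$$
\frac{2^{2q+4}}{M^2}+1344e^2\,\Sigma(M/C_0)+2^{5-q}.
$$
This bound does not depend on $n$ or $X_0$. It can be made arbitrarily small by choosing first $q$ and then $M$. By Lemma 2.2 and Remark 2.1, the variables $[S_n]_\tau$ are bounded in probability. So are the variables $S_n(x_0)$, for a fixed $x_0\in X$.

If $\tau\ll\rho$, the set $\{f:|f(x_0)|\le R,\ [f]_\tau\le R\}$ is compact in $H^o(\rho)$. Indeed, it is compact in the uniform norm by the Arzelà–Ascoli theorem. On this set uniform convergence implies convergence in $H^o(\rho)$, because close pairs are controlled by $\tau\ll\rho$, and $\rho$ is bounded below on the other pairs.

The laws of $S_n$ are therefore tight in $H^o(\rho)$. The finite-dimensional CLT identifies every limit point as the same Gaussian law.

*Necessity.* Condition (1.5) is necessary by the last assertion of Theorem 4.1. Suppose that it holds and that (5.1) fails. Then there are $1\le V_i\le U_i$ such that
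$$
L_i:=\sqrt{U_i/V_i}\,\Phi^{-1}(e^{V_i}),\qquad F(e^{-U_i})/L_i\to0.
$$
Since $F\ge1$, we have $U_i\to\infty$. By (4.1), $\Phi^{-1}(e^{V_i})\le MF(e^{-U_i})$ for large $i$, so also $U_i/V_i\to\infty$.

Choose powers of two $N_i\in(e^{U_i}/2,e^{U_i}]$, and put $N_{-1}=1$. Passing to a subsequence, we may assume that (4.3) holds and that
$$
N_i/N_{i-1}\ge e^{U_i/2},\qquad k_i:=\lfloor U_i/(12V_i)\rfloor\ge1.
$$

Let $Y_i$ consist of $N_i/N_{i-1}$ points at mutual distance 1, and put $a_i=\Phi^{-1}(e^{V_i})/2$. Attach independent variables to the points of $Y_i$. Each of them equals $a_i$ with probability $e^{-V_i}/4$, equals $-a_i$ with the same probability, and is 0 otherwise. Let $\zeta_i(x)$ be the variable attached to $x_i$. The expectation in (4.5) is at most $e^{-V_i}\Phi(2a_i)=1$, so the product construction gives a field $\xi$ and a metric $\rho$.

Consider $k_i$ independent copies of $\xi$. A given point of $Y_i$ carries the value $a_i$ in all of them with probability
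$$
(e^{-V_i}/4)^{k_i}\ge e^{-3V_ik_i}\ge e^{-U_i/4},
$$
and likewise for $-a_i$. Points of both kinds therefore exist with probability at least $1-2\exp(-e^{U_i/4})$. On this event, take $x,y\in X$ that differ only in coordinate $i$, where they equal these two points. This gives
$$
[S_{k_i}]_\rho\ge\frac{a_i\sqrt{k_i}}{K_i}\ge\frac{L_i}{10K_i}\to\infty.
$$
The laws of $S_n$ are not tight in $H^o(\rho)$, so the CLT fails. $\square$

## 6. The admissible degrees.

We say that a degree $\kappa$ is admissible, or CLT-admissible, if the gauge (1.3) is.

**Theorem 6.1.** Let $\Phi$ be any Young function.

(a) Every degree $\kappa>1$ is admissible.

(b) Degree 1 is admissible if and only if
$$
\sum_{k\ge0}\frac{\Phi(2^k)}{G(M2^k)}<\infty\quad\text{for some }M. \tag{6.1}
$$

(c) If $(\Delta^2)$ holds, all positive degrees are admissible. Otherwise no degree $\kappa<1$ is admissible.

(d) Suppose that $\Phi(t)/t^2$ is nondecreasing. An admissible degree $\kappa\ge1$ is CLT-admissible if and only if the function $\psi(U)=\Phi^{-1}(e^U)/\sqrt U$ satisfies $\psi(U)\ge c\,\psi(V)$ for some $c>0$ and all $1\le V\le U$.

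**Proof.** (a) By Lemma 2.1(a), $G(MF_j)\ge2^{j\kappa(1-1/M)}$. Choose $M$ with $\kappa(1-1/M)>1$.

(b) Group the terms of $\Sigma(M)$ according to the condition $2^k\le F_j<2^{k+1}$, that is, $\Phi(2^k)\le2^j<\Phi(2^{k+1})$. By convexity each group is nonempty. The sum of $2^j$ over a group lies between $\Phi(2^{k+1})/2$ and $2\Phi(2^{k+1})$. So (1.5) is equivalent to (6.1), after a change of $M$.

(c) Iterating $(\Delta^2)$ gives $\Phi^{-1}(v^{-2})\le C_\kappa\Phi^{-1}(v^{-\kappa})$ for small $v$. So (1.5) for degree 2 implies (1.5) for degree $\kappa$. Conversely, if some $\kappa<1$ is admissible, then (4.1) gives $\Phi(Mt)\ge\Phi(t)^{1/\kappa}$ for large $t$. Iteration yields $(\Delta^2)$.

(d) Up to a constant, (5.1) reads $\psi(\kappa U)\ge c\,\psi(V)$ for $1\le V\le U$. This is equivalent to the stated condition, since $\psi(W)\ge\kappa^{-1/2}\psi(V)$ whenever $V\le W\le\kappa V$. $\square$

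**Remark 6.1.** Part (a) can also be deduced from Lemma 2.2 and the $(2k-1)$-spanners with $O(n^{1+1/k})$ edges constructed in [1]. The finer bound of Theorem 3.1 is what gives the borderline case (b) and the test (1.5).

**Remark 6.2.** Suppose that $x\mapsto\log\Phi(e^x)$ is convex for $x\ge0$. This is the usual situation for Young functions arising from Grand Lebesgue norms. Jensen's inequality, applied to the convex function $\log^+\Phi(e^x)$, gives $G(t)\ge\Phi(t/e)$. So in this class $G$ may be replaced by $\Phi$ in (1.5) and (6.1). In particular, in this class Bednorz's series condition (1.6) with $\varphi=\Phi$ is necessary as well as sufficient for degree 1.

For $\Phi(t)=t^p$, $p\ge2$, condition (5.1) follows from (4.1), because $\sqrt{U/V}\,e^{V/p}\le C_pe^{U/p}$ for $1\le V\le U$. Both admissibility and CLT-admissibility are then equivalent to
$$
\int_0^1\frac{dv}{v^2F(v)^p}<\infty .
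$$

In general the geometric mean cannot be replaced by $\Phi$.

**Example 6.1.** Let $h_0=0$ and
$$
h_{k+1}-h_k=\begin{cases}k^{3/2}+2,&k\text{ is a power of }2,\\ k+2,&\text{otherwise.}\end{cases}
$$
Put $\Phi(t)=t$ on $[0,1]$ and $\Phi(2^k)=e^{h_k}$, and interpolate linearly. All the ratios $\Phi(2^{k+1})/\Phi(2^k)$ exceed 3, so $\Phi$ is convex. Moreover, $h_k\sim k^2/2$ and
$$
\sum_k\frac{\Phi(2^k)}{\Phi(2^{k+1})}<\infty.
$$

Fix $M\ge1$, let $k$ be a large power of 2, and put $t=2^{k+1}$. We have $\lambda\le h_k+1$ on $[0,t/2]$ and $\lambda\le h_{k+1}+O_M(k)$ on $[0,Mt]$. Consequently,
$$
\log\frac{\Phi(t)}{G(Mt)}\ge\frac{k^{3/2}}{2M}-O_M(k)\to\infty.
$$
Thus (6.1) fails and degree 1 is not admissible, although the series in (1.6) converges with $\varphi=\Phi$.

If the exceptional steps are replaced by $k+2$, we still have $h_k\sim k^2/2$. But now both conditions (1.6) hold with $\varphi=\Phi$ and $R=2$, and degree 1 is admissible.
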